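# Moving Target Enclosing via Noise-Free Relative Localization: Convergence Conditions and Targets of Unknown Quasi-Periodic Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unmanned aerial vehicles (UAVs) that must surround a moving target in the plane, using noise-free ranges and self-displacements expressed in a common orientation. Liu, Liu, Hu and Zhang proved exponential convergence of one such scheme under four hypotheses: a complete graph, feedback that is weak compared with the orbital motion, phase oscillators already at equilibrium, and a target velocity known to every UAV. We relax each of them. For an explicit family of gains and step sizes, the all-to-all oscillators reach even spacing from every set of distinct initial phases. With these gains, a known target velocity and a nondegenerate orbit frequency, the unchanged scheme encloses the target from all initial positions and estimates if and only if the initial phases are distinct and the target is globally reachable in the fixed directed ranging graph. This holds at every saturation level, with an explicit exponential rate. If the target velocity is a finite sum of sinusoids that does not resonate with the orbit, it need not be measured, and one range sensor on the target suffices. A recursive estimator achieves this for known frequencies. An idealized estimator with unbounded memory achieves it when the frequencies and their number are unknown.

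## I. INTRODUCTION

A team that surrounds a moving target without external positioning has to localize and steer at the same time. Ranges reveal a relative position only if the relative motion is rich enough, and that motion is commanded from the estimates. Liu, Liu, Hu and Zhang [1] close this loop with three modules: coupled oscillators that plan a rotating polygon, recursive least square estimation (RLSE) on each link, and a saturated consensus controller. The estimator, and the use of the reference motion as a source of excitation, come from Nguyen et al. [2]. The main result of [1], its Theorem 2, states that the formation center converges exponentially to the target.

One hypothesis of that theorem is an inequality which keeps the feedback too weak to cancel the orbital motion. It is written as a bound on the sampling time, but it caps the feedback speed for every sampling time (Section VI). The recent design [4] likewise recommends a small feedback bound. Wang et al. [5] avoid persistent excitation by using a different observer. For a single agent, Shames et al. [6] derived excitation from the closed loop itself. We obtain a conclusion of that kind for the saturated network of [1], under only the usual leader-reachability condition.

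A second hypothesis is that the oscillators have already reached even spacing, called a splay state. The coupling is due to Paley, Leonard and Sepulchre [7], [8], and the stability result invoked in [1] is local. Mauroy and Sepulchre [9] prove global results for coupling functions that are monotone over a full period, which excludes trigonometric polynomials. We know of no published global result for the coupling used in [1] with a general number of oscillators.

A third hypothesis is that every UAV knows the target velocity. The sequel [3] removes it by measuring the relative position of the target, and obtains zero error for constant velocity and bounded error otherwise. The work [4] measures bearings to the target. Among range-only methods, [6] bounds the error caused by slow drift, [10] regulates the range of one vehicle, [11] uses circular motion to estimate the position and velocity of a neighbor, and [12] uses two ranging agents.

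In this paper, measurements are exact, the ranging graph is fixed, and each UAV has access to all planned phases, directly or by relay. The contributions are threefold:

1. For an explicit family of gains and step sizes, the oscillators converge to a splay state exactly when the initial phases are distinct (Theorem 1).
2. For a known target velocity, the estimator and controller of [1] need neither a complete ranging graph nor a cap on the saturation level. With the gains above and a nondegenerate orbit frequency, we give necessary and sufficient conditions for enclosing, and an explicit rate (Theorems 2 and 3).
3. For a nonresonant quasi-periodic target velocity, exponential enclosing is achieved with one range sensor on the target and no velocity measurement. Theorem 4 treats known frequencies. Theorem 5 treats unknown frequencies with an idealized estimator.

**Notations:** Write $k^+=k+1$, $\Delta x(k)=x(k^+)-x(k)$ and $\iota=\sqrt{-1}$. The plane is identified with $\mathbb C$ when convenient, and $\varrho(\cdot)$ is the spectral radius. An $n\times n$ matrix acts on a family $x=(x_i)$ of planar vectors through the index $i$. The letter $C$ denotes constants that may change from line to line. In Section V these constants, like all those in $O(\cdot)$, may depend on the initial conditions.

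## II. PRELIMINARIES

This section fixes the graph, the measurements and the objective.

### A. Interaction Topology

The UAVs form the set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and the target has label $0$. Fixed weights $\bar a_{ij}\ge0$, for $i\in\mathcal V$ and $0\le j\le n$, satisfy $\bar a_{ii}=0$ and $\sum_{j=0}^n\bar a_{ij}=1$. The ordered pair $(i,j)$ is an edge if $\bar a_{ij}>0$. In that case UAV $i$ measures its range to $j$ and, if $j\neq0$, receives messages from $j$.

**Assumption 1.** The target is globally reachable: every UAV has a directed path to $0$.

Let $A=[\bar a_{ij}]_{i,j\in\mathcal V}$ and $L=I-A$. Under Assumption 1, all row sums of $A^n$ are below one. Hence $\varrho(A)<1$, and $L^{-1}=\sum_{s\ge0}A^s$ has nonnegative entries.

### B. System Dynamics and Measurements

With sampling time $T$, the UAVs and the target move according to

$$p_i(k^+)=p_i(k)+Tu_i(k),\qquad 0\le i\le n,\tag{1}$$

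where $\|u_0(k)\|\le U_0$ for a known constant $U_0$. Each UAV measures its displacement $v_i=\Delta p_i$, and all use the same orientation. Put $p_{ij}=p_i-p_j$, $v_{ij}=v_i-v_j$ and $d_{ij}=\|p_{ij}\|$. Then

$$\zeta_{ij}(k):=\tfrac12\left[d_{ij}^2(k^+)-d_{ij}^2(k)-\|v_{ij}(k)\|^2\right]=v_{ij}^T(k)p_{ij}(k).\tag{2}$$

We consider two alternative assumptions on the target. The first is that of [1].

**Assumption 2.** Every UAV knows $u_0(k)$ at step $k$.

**Assumption 3.** No UAV measures $u_0$, and only UAV 1 measures a range to the target. In complex notation,

$$v_0(k)=\sum_{s=1}^{\ell}c_s\lambda_s^k,\qquad|\lambda_s|=1,\tag{3}$$

with unknown coefficients $c_s\in\mathbb C$.

*Remark.* Without Assumption 2, some model of the target is indispensable. The UAV positions at step $k^+$ are fixed before $v_0(k)$ affects any measurement. An arbitrary target can therefore stay at distance at least $TU_0$ from the formation center.

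### C. Problem Statement

A vector $\phi^*\in\mathbb R^n$ is a *splay state* if the points $e^{\iota\phi_i^*}$ are the $n$ vertices of a regular polygon. Fix a radius $\rho>0$ and a frequency $\omega>0$, and let $\Omega=T\omega$. The target is *enclosed* if, for some splay state $\phi^*$,

$$p_i(k)-p_0(k)-r_i^*(k)\to0\quad(i\in\mathcal V),\qquad r_i^*(k)=\rho e^{\iota(k\Omega+\phi_i^*)}.\tag{4}$$

It is enclosed *at rate* $\sigma_*<1$ if these errors are $O(\sigma^k)$ for every $\sigma>\sigma_*$. Since $\sum_ir_i^*=0$, the formation center then converges to the target at the same rate, which is the objective of [1].

## III. CIRCULAR FORMATION DESIGN

The desired offset of UAV $i$ is $r_i=\rho e^{\iota\theta_i}$. Set $r_0=0$ and $r_{ij}=r_i-r_j$. The phases follow the oscillator law of [1],

$$\theta_i(k^+)=\theta_i(k)+\Omega+\tau\sum_{j=1}^n\sum_{l=1}^n\frac{K_l}{l}\sin\big(l[\theta_i(k)-\theta_j(k)]\big),\qquad\tau=\frac T{n-1}.\tag{5}$$

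Write $b_l=K_l/l$ and $\kappa=\sum_l|K_l|$. Choose an integer $M$ with $\lfloor n/2\rfloor\le M\le n-1$, and let $t=\min\{1,(n-M)/M\}$. We consider gains with

$$b_l>0\ \ (l\le M),\qquad b_{l+1}\le t^2b_l\ \ (l<M),\qquad b_l=0\ \ (M<l<n).\tag{6}$$

For example, equal positive gains $K_l$ on the first $\lfloor n/2\rfloor$ harmonics satisfy (6).

Let $\phi_i=\theta_i-k\Omega$, $z_i=e^{\iota\phi_i}$ and $P_l=\sum_jz_j^l$. For $1\le l\le n$, define

$$q_l=(n-l)|P_l|^2+\operatorname{Re}\Big(\bar P_l\sum_{a=1}^{l-1}P_aP_{l-a}\Big).\tag{7}$$

Since $|P_l|\le n$, the Cauchy–Schwarz inequality gives

$$\big|q_l-(n-l)|P_l|^2\big|\le n\sum_{a=1}^{l-1}|P_a|^2.\tag{8}$$

**Lemma 1.** Under (6), there is $c_0>0$, depending only on $n$ and $K_1,\dots,K_M$, such that for all $\phi\in\mathbb R^n$,

$$Q:=\sum_{l=1}^Mb_lq_l\ge c_0\sum_{l=1}^{n-1}|P_l|^2.$$

Moreover, $P_1=\dots=P_{n-1}=0$ exactly at the splay states.

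*Proof.* For every $\eta\in\mathbb C^s$,

$$\sum_{l,a=1}^s t^{|l-a|}\bar\eta_l\eta_a\ge\frac{1-t}{1+t}\sum_{l=1}^s|\eta_l|^2.$$

For $t<1$, this holds because the Poisson kernel $\sum_{l\in\mathbb Z}t^{|l|}e^{\iota lx}$ is at least $(1-t)/(1+t)$. For $t=1$, the left side is $|\sum_l\eta_l|^2$. Taking $\eta_l=t^lP_lz_j^{-l}$ and summing over $j$ gives

$$\sum_{l=1}^st^{2l}\Big[n|P_l|^2+2\operatorname{Re}\Big(\bar P_l\sum_{a=1}^{l-1}P_aP_{l-a}\Big)\Big]\ge n\frac{1-t}{1+t}\sum_{l=1}^st^{2l}|P_l|^2.$$

Since $n/(1+t)\ge M$, it follows that

$$\sum_{l=1}^st^{2l}\big[q_l-(M-l)|P_l|^2\big]\ge0,\qquad1\le s\le M.$$

The numbers $b_lt^{-2l}$, $l\le M$, are positive and nonincreasing. Summation by parts therefore yields

$$Q\ge\sum_{l=1}^Mb_l(M-l)|P_l|^2\ge b_M\sum_{l=1}^{M-1}|P_l|^2.$$

By (8), also $Q\ge b_M|P_M|^2-C\sum_{l=1}^{M-1}|P_l|^2$. The two bounds give $\sum_{l=1}^M|P_l|^2\le CQ$.

Let $E_l$ be the elementary symmetric polynomials of the $z_j$. In Newton's identities $lE_l=\sum_{a=1}^l(-1)^{a-1}E_{l-a}P_a$, all factors are bounded in terms of $n$. Hence

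$$|E_l|\le C\sum_{a=1}^l|P_a|,\qquad|P_l|\le C\sum_{a=1}^l|E_a|.$$

Since $|z_j|=1$, we have $|E_{n-l}|=|E_l|$. As $M\ge\lfloor n/2\rfloor$, all of $|E_1|,\dots,|E_{n-1}|$ are at most $C\sqrt Q$. So are $|P_1|,\dots,|P_{n-1}|$, which proves the inequality.

Finally, $P_1,\dots,P_{n-1}$ all vanish if and only if $E_1,\dots,E_{n-1}$ all vanish. This means that the $z_j$ are the roots of $z^n+(-1)^nE_n$. ∎

**Assumption 4.** The gains satisfy (6), $-c_0<K_n\le0$ and $\tau n\kappa<1$.

The value $K_n=0$ is always allowed. The choice $M=n-1$ with $K_n<0$ gives the sign pattern prescribed in [1, Lemma 1].

**Theorem 1.** Under Assumption 4, $\phi(k)$ converges to a splay state if and only if the initial phases are pairwise distinct modulo $2\pi$. In that case their cyclic order is preserved, and the error is $O(\sigma^k)$ for every $\sigma>\sigma_\theta$, where

$$\sigma_\theta=1-\tau n\min_{1\le l<n}\Big(\frac{K_l+K_{n-l}}2-K_n\Big)\in(0,1).\tag{9}$$

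*Proof.* Let $f_\phi(s)=\sum_{l=1}^nb_l\operatorname{Im}(e^{\iota ls}\bar P_l)$. Then (5) reads $\phi_i(k^+)=\phi_i(k)+\tau f_{\phi(k)}(\phi_i(k))$.

1) *Order.* We have $\tau|f_\phi'|\le\tau n\kappa<1$. Thus $s\mapsto s+\tau f_\phi(s)$ is strictly increasing and commutes with translation by $2\pi$. Equal phases stay equal, which proves necessity. Distinct phases stay distinct and keep their cyclic order.

Assume from now on that they are distinct. After relabeling and choosing representatives, $\phi_1<\dots<\phi_n<\phi_1+2\pi$ at all times. The sum $\sum_i\phi_i$ is conserved because the coupling is odd. Hence $\phi(k)$ is bounded.

2) *Convergence to a point.* The recursion is gradient descent with step $\tau$ on

$$V(\phi)=\frac12\sum_{l=1}^n\frac{K_l}{l^2}\sum_{i,j}\cos l(\phi_i-\phi_j).$$

Its Hessian satisfies $|\epsilon^T\nabla^2V\epsilon|\le\frac\kappa2\sum_{i,j}(\epsilon_i-\epsilon_j)^2\le n\kappa\|\epsilon\|^2$. Therefore

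$$V(\phi(k))-V(\phi(k^+))\ge\tfrac\tau2\|\nabla V(\phi(k))\|^2=\tfrac12\|\nabla V(\phi(k))\|\,\|\Delta\phi(k)\|.$$

We use [13, Theorem 3.2]: for real analytic $V$, a bounded sequence converges if each step decreases $V$ by at least a fixed positive multiple of $\|\nabla V\|\|\Delta\phi\|$, and $\Delta\phi=0$ whenever $V$ is unchanged. So $\phi(k)\to\phi^*$, and $f_{\phi^*}(\phi_i^*)=0$ for all $i$.

3) *The limit is a splay state.* Evaluate $z_i$, $P_l$ and $f=f_{\phi^*}$ at the limit, and define

$$G_{ij}=\sum_{l=1}^nb_l\operatorname{Re}\Big[\bar P_l\Big(z_i^l+z_j^l+2\sum_{a=1}^{l-1}z_i^az_j^{l-a}\Big)\Big].$$

The inner parenthesis equals $(z_i^l-z_j^l)(z_i+z_j)/(z_i-z_j)$ if $z_i\ne z_j$, and $2lz_i^l$ otherwise. Consequently,

$$G_{ij}=\begin{cases}\big(f(\phi_i^*)-f(\phi_j^*)\big)\cot\frac{\phi_i^*-\phi_j^*}2=0,&z_i\ne z_j,\\[2pt]2f'(\phi_i^*),&z_i=z_j.\end{cases}\tag{10}$$

Summed over ordered pairs $i\ne j$, the inner parenthesis gives $2(n-l)P_l+2\sum_{a=1}^{l-1}P_aP_{l-a}$. This is the computation behind the moment equations of Dyson's circular log-gas [14]. By Lemma 1 and (8) with $l=n$,

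$$\sum_{i\ne j}G_{ij}=2(Q+b_nq_n)\ge2(c_0-|K_n|)\sum_{l=1}^{n-1}|P_l|^2.$$

Suppose $\phi^*$ is not a splay state. Then this sum is positive. By (10), some pair $i\ne j$ has $z_i=z_j$ and $f'(\phi_i^*)>0$.

Let $D(k)=\phi_i(k)-\phi_j(k)-(\phi_i^*-\phi_j^*)$. It tends to zero, and by 1) it never vanishes. The mean value theorem and periodicity give

$$D(k^+)=\big(1+\tau f'_{\phi(k)}(s_k)\big)D(k),\qquad s_k\to\phi_i^*.$$

The factor eventually exceeds one, which contradicts $D(k)\to0$.

4) *Rate.* At a splay state, for $\sum_j\epsilon_j=0$,

$$\epsilon^T\nabla^2V\epsilon=\sum_{l=1}^{n-1}K_l\Big|\sum_j\epsilon_jz_j^l\Big|^2-nK_n\|\epsilon\|^2.$$

By the discrete Fourier transform, the eigenvalues on this subspace are $\frac n2(K_l+K_{n-l})-nK_n$ for $1\le l<n$. They lie in $(0,n\kappa]$ because $M\ge\lfloor n/2\rfloor$. The error $\phi(k)-\phi^*$ stays in this subspace, where the linearized recursion has norm $\sigma_\theta$. ∎

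*Remark.* The phases need not be exchanged directly. On a strongly connected communication graph of diameter at most $D$, the UAVs can relay them and apply the coupling once every $D$ steps. Then $\phi(kD)$ obeys the same recursion, and all results below hold with $\sigma_\theta^{1/D}$ in place of $\sigma_\theta$.

## IV. RELATIVE LOCALIZATION AND TRACKING CONTROL

The first two subsections recall the scheme of [1]. The third adapts it to Assumption 3.

### A. Relative Localization Estimator

Fix $\beta_f\in(0,1)$. On each edge, start from any $\hat p_{ij}(0)$ and any positive definite $\Gamma_{ij}(0)$, and set

$$\begin{aligned}\Gamma_{ij}^{-1}(k^+)&=\beta_f\Gamma_{ij}^{-1}(k)+v_{ij}(k)v_{ij}^T(k),\\ \hat p_{ij}(k^+)&=\hat p_{ij}(k)+v_{ij}(k)+\Gamma_{ij}(k^+)v_{ij}(k)\big[\zeta_{ij}(k)-v_{ij}^T(k)\hat p_{ij}(k)\big].\end{aligned}\tag{11}$$

By the matrix inversion lemma, this is the estimator of [1], [2]. Its error is $\tilde p_{ij}=\hat p_{ij}-p_{ij}$.

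### B. Formation Tracking Controller

Let $\pi_U(u)=Uu/\max\{U,\|u\|\}$. The control law is

$$y_i=\sum_{j=0}^n\bar a_{ij}(\hat p_{ij}-r_{ij}),\qquad w_i=-T\pi_{\bar U_i}(\beta y_i),\qquad Tu_i=w_i+\Delta r_i+v_0.\tag{12}$$

Throughout, $h=T\beta\in(0,1]$, and the saturation levels $\bar U_i>0$ are arbitrary. Under Assumptions 1 and 4, the numbers

$$\sigma_G=\varrho(I-hL)=1-h+h\varrho(A),\qquad\sigma_*=\max\{\beta_f,\sigma_G,\sigma_\theta\}$$

are below one. For $\sigma_G$, Assumption 1 alone suffices.

### C. Design without Target Velocity

Place the origin at $p_1(0)$, so that UAV 1 knows $p_1(k)$ by odometry. At step $k$ it holds a model $m_k(\cdot)$ of the whole target trajectory, with $m_k\equiv0$ for $k<0$. Under Assumptions 1 and 3, the model can be forwarded along the edges, and it reaches UAV $i$ with a fixed delay $D_i\le n-1$.

The UAV–UAV edges still run (11). In (12), we set

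$$\hat p_{10}(k)=p_1(k)-m_k(k),\quad\text{and UAV }i\text{ uses }m_{k-D_i}(k^+)-m_{k-D_i}(k)\text{ for }v_0(k).\tag{13}$$

There are two rules for choosing the model.

*Rule A (known frequencies).* Let $\Lambda$ be a known finite subset of the unit circle that contains $1$ and all the $\lambda_s$ and is closed under conjugation. Let $\mathcal F$ be the space of real sequences of the form $ck+\sum_{\lambda\in\Lambda}c_\lambda\lambda^k$. Let $\mathcal H$ be the span of the products of two elements of $\mathcal F$. Arrange bases of $\mathcal F$ and $\mathcal H$ in column vectors $\psi(k)$ and $\chi(k)$.

Then $p_0=\Theta\psi$ and $-\frac12\|p_0\|^2=\gamma^T\chi$ for constant $\Theta$ and $\gamma$, and

$$\tfrac12\big(\|p_1\|^2-d_{10}^2\big)=p_1^T\Theta\psi+\gamma^T\chi=:\Phi^T\vartheta,\qquad\vartheta=(\operatorname{vec}\Theta,\gamma).\tag{14}$$

Lifting a squared range to a linear measurement is a standard device; see [15]. UAV 1 applies RLSE with forgetting factor $\beta_f$ to (14), and $\hat\Theta_k$ denotes the estimate of $\Theta$ from the data before step $k$. The model is $m_k=\Theta_k\psi$, where $\Theta_k$ is the Euclidean projection of $\hat\Theta_k$ onto the closed convex set

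$$\{\Xi:\|\Xi\Delta\psi(l)\|\le TU_0\text{ for all }l\ge0\}.$$

This set contains $\Theta$.

*Rule B (unknown frequencies).* Call $m$ *admissible of order* $\ell'$ if $\|\Delta m\|\le TU_0$ at all times and $\Delta m$ has the form (3) with $\ell'$ terms, none with base $e^{\iota\Omega}$. Call $m$ *consistent at step* $k$ if $\|p_1(l)-m(l)\|=d_{10}(l)$ for all $l\le k$. If $m_{k-1}$ is consistent at step $k$, it is kept. Otherwise, $m_k$ is any consistent admissible model of least order.

Keeping a hypothesis until the data refute it is the principle of identification in the limit [16]. Rule B is an idealization: it stores all past ranges and solves an exact nonconvex feasibility problem.

*Remark.* In all three designs, $\|u_i\|\le U_0+\bar U_i+\rho(\omega+\kappa)$. Any speed limit above $U_0$ can therefore be met by taking $\bar U_i$, $\omega$ and $\kappa$ small enough.

## V. CONVERGENCE ANALYSIS

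### A. Convergence of Relative Localization Error

The proof in [1] bounds the feedback at each step. We bound its sum over time, and this requires no excitation. The first lemma collects consequences of the classical least-squares identity (cf. [17]).

**Lemma 2.** Let $\Phi(k)$ be any sequence of vectors, let $\Gamma(0)$ be positive definite, and suppose

$$\Gamma^{-1}(k^+)=\beta_f\Gamma^{-1}(k)+\Phi(k)\Phi^T(k),\qquad\tilde\vartheta(k^+)=\big[I-\Gamma(k^+)\Phi(k)\Phi^T(k)\big]\tilde\vartheta(k).$$

Put $b=\Gamma^{-1}(0)\tilde\vartheta(0)$. Then:

(i) $\sum_k\|\Delta\tilde\vartheta(k)\|\le\|b\|\operatorname{tr}\Gamma(0)$, so $\tilde\vartheta(k)$ has a limit $\xi$.

(ii) $\sum_k|\xi^T\Phi(k)|<\infty$.

(iii) If $\sum_{s=l}^{l+N-1}\Phi(s)\Phi^T(s)\succeq\alpha I$ with $\alpha>0$, then $\|\tilde\vartheta(k)\|\le\|b\|\beta_f^l/\alpha$ for all $k\ge l+N$.

*Proof.* Let

$$R(k)=\beta_f^{-k}\Gamma^{-1}(k)=R(0)+\sum_{s<k}\beta_f^{-s-1}\Phi(s)\Phi^T(s).$$

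The recursion gives $\Gamma^{-1}(k^+)\tilde\vartheta(k^+)=\beta_f\Gamma^{-1}(k)\tilde\vartheta(k)$. Hence $\tilde\vartheta(k)=R^{-1}(k)b$, which proves (iii).

The matrix $R^{-1}(k)-R^{-1}(k^+)$ is positive semidefinite, so its norm is at most its trace. The traces telescope, which proves (i).

For $l\le k$, we have $\tilde\vartheta^T(k)R(l)\tilde\vartheta(k)\le b^TR^{-1}(k)b\le b^T\Gamma(0)b$. Letting $k\to\infty$ shows that $\xi^TR(l)\xi$ is bounded in $l$. Thus $\xi^T\Phi(s)=O(\beta_f^{s/2})$, which proves (ii). ∎

By (2), Lemma 2 applies to $\tilde p_{ij}$ with $\Phi=v_{ij}$. It also applies to the estimation error in (14).

**Lemma 3.** Let Assumption 1 hold, let $w_i=-T\pi_{\bar U_i}(\beta y_i)$, and suppose $\Delta y=Lw+g$. Define

$$W_i(k)=\sum_{s<k}\|w_i(s)\|,\qquad H_i(k)=\|y_i(0)\|+\sum_{s<k}\|g_i(s)\|.$$

Then $W(k)\le L^{-1}H(k)$ componentwise, for all saturation levels.

*Proof.* The vector $w_i$ equals $-y_i$ times a number in $(0,1]$. Hence $\|y_i+w_i\|=\|y_i\|-\|w_i\|$, and

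$$\|y_i(s^+)\|\le\|y_i(s)\|-\|w_i(s)\|+\sum_{j\in\mathcal V}\bar a_{ij}\|w_j(s)\|+\|g_i(s)\|.$$

Summing over $s<k$ gives $LW(k)\le H(k)$. Now multiply by the nonnegative matrix $L^{-1}$. ∎

The next theorem allows arbitrary reference sequences $r_i$, with $r_0=0$. It uses the condition

$$\sum_k|\xi^T\Delta r_{ij}(k)|=\infty\quad\text{for every edge and every }\xi\ne0.\tag{15}$$

This is weaker than persistent excitation of the reference, which asks that for some $N$,

$$\liminf_{l\to\infty}\lambda_{\min}\Big(\sum_{k=l}^{l+N-1}\Delta r_{ij}(k)\Delta r_{ij}^T(k)\Big)>0\quad\text{for every edge}.\tag{16}$$

The circular reference satisfies (16) with $N=2$ whenever $\sin\Omega\ne0$ and the $z_i(k)$ converge to distinct limits $z_i^*$. Indeed, with $z_0^*=0$,

$$\Delta r_{ij}(k)=\rho(z_i^*-z_j^*)(e^{\iota\Omega}-1)e^{\iota k\Omega}+o(1).$$

Consecutive leading terms have the same nonzero length and make the angle $\Omega$.

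**Theorem 2.** Let Assumptions 1 and 2 hold, and use (11) and (12). For all initial positions and estimates, $\sum_k\|w_i(k)\|<\infty$. Under (15), $\tilde p_{ij}(k)\to0$ on every edge. Under (16), $\tilde p_{ij}(k)=O(\beta_f^k)$.

*Proof.* Put $x_i=p_i-p_0-r_i$, $e_i=\sum_{j=0}^n\bar a_{ij}\tilde p_{ij}$ and $w_0=0$. By (1) and (12),

$$\Delta x=w,\qquad y=Lx+e,\qquad v_{ij}=\Delta r_{ij}+w_i-w_j.\tag{17}$$

So Lemma 3 applies with $g=\Delta e$, which is absolutely summable by Lemma 2(i). This proves the first claim.

Let $\xi$ be the limit of $\tilde p_{ij}$. By Lemma 2(ii),

$$\sum_k|\xi^T\Delta r_{ij}|\le\sum_k|\xi^Tv_{ij}|+\|\xi\|\sum_k\big(\|w_i\|+\|w_j\|\big)<\infty.$$

Under (15), this forces $\xi=0$.

Finally, $v_{ij}-\Delta r_{ij}\to0$, and singular values are 1-Lipschitz functions of a matrix. Hence (16) passes from $\Delta r_{ij}$ to $v_{ij}$. Lemma 2(iii) with $l=k-N$ gives the rate. ∎

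### B. Convergence of Formation Tracking Error

We can now prove the main result, with $x_i=p_i-p_0-r_i$ as above.

**Theorem 3.** Let Assumption 2 hold, and use (11) and (12) with $0<T\beta\le1$ and any $\bar U_i>0$.

(a) Let the reference satisfy (15). Then $x(k)\to0$ from all initial positions and estimates if and only if Assumption 1 holds. Under Assumption 1 and (16), $x(k)=O(\sigma^k)$ for every $\sigma>\max\{\beta_f,\sigma_G\}$.

(b) Let the reference be generated by (5) under Assumption 4, with $\sin\Omega\ne0$. Then the target is enclosed from all initial positions and estimates if and only if Assumption 1 holds and the initial phases are pairwise distinct modulo $2\pi$. In that case it is enclosed at rate $\sigma_*$.

*Proof.* (a) Suppose Assumption 1 holds. By Theorem 2, $w\to0$ and $e\to0$. Since $\|w_i\|=\min\{T\bar U_i,h\|y_i\|\}$, the saturation is inactive after finitely many steps. From then on, (17) gives

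$$x(k^+)=(I-hL)x(k)-he(k).$$

As $\sigma_G<1$, we get $x\to0$. Under (16), $e=O(\beta_f^k)$, which gives the rate.

Suppose Assumption 1 fails, and let $S\ne\varnothing$ be the set of UAVs with no path to $0$. The rows of $A$ indexed by $S$ are supported in $S$ and sum to one. So $A^s\mathbf 1$ decreases to a vector $\nu\ge0$ with $L\nu=0$ and $\nu_i=1$ on $S$. Start with exact estimates and $x_i(0)=\nu_i\xi$, where $\xi\ne0$. Then the estimates stay exact and $y\equiv0$. Hence $x$ is constant, with $\sum_ix_i\ne0$.

(b) Under the two conditions, Theorem 1 gives $r_i-r_i^*=O(\sigma^k)$ for every $\sigma>\sigma_\theta$, and (16) holds. Part (a) then yields (4) at rate $\sigma_*$.

If two initial phases coincide, start with $x(0)=0$ and exact estimates. Then $x\equiv0$ and the two UAVs coincide forever, which contradicts (4). If the phases are distinct but Assumption 1 fails, then $\sum_ir_i\to0$. The solution constructed in (a) then leaves the formation center at a nonzero limiting offset from the target. ∎

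*Remark.* Theorem 2 of [1] is contained in part (a), whatever the oscillator gains. In [1] the phases are assumed to sit at a splay state after finitely many steps, and the rank assumption made there forces $\sin\Omega\ne0$, so (16) holds. The proofs of Theorems 2 and 3(a) work in any dimension.

### C. Convergence without Target Velocity

For the design (13), we measure the error against the current model. Put

$$x_i'(k)=p_i(k)-m_k(k)-r_i(k),\qquad e_i'=\sum_{j\in\mathcal V}\bar a_{ij}\tilde p_{ij},$$

$$\delta_i(k)=m_{k-D_i}(k^+)-m_{k-D_i}(k)-m_{k^+}(k^+)+m_k(k).$$

Then, for $i,j\in\mathcal V$,

$$\Delta x'=w+\delta,\qquad y=Lx'+e',\qquad v_{ij}=\Delta r_{ij}+w_i-w_j+\delta_i-\delta_j.\tag{18}$$

Lemma 3 applies with $g=L\delta+\Delta e'$, and $\Delta e'$ is absolutely summable by Lemma 2(i).

**Lemma 4.** Let Assumptions 1 and 3 and condition (16) hold. If $\delta=O(\sigma^k)$ for every $\sigma>\beta_f$, then $x'=O(\sigma^k)$ for every $\sigma>\max\{\beta_f,\sigma_G\}$.

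*Proof.* Here $g$ is absolutely summable, so $w\to0$ by Lemma 3. By (18), $v_{ij}-\Delta r_{ij}\to0$ on the UAV–UAV edges. As in Theorem 2, this gives $e'=O(\beta_f^k)$. Once the saturation is inactive, $x'(k^+)=(I-hL)x'(k)-he'(k)+\delta(k)$, and the claim follows. ∎

Let $\Lambda^s$ denote the set of products of $s$ elements of $\Lambda$, with repetition allowed.

**Theorem 4.** Let Assumptions 1, 3 and 4 hold, let the initial phases be pairwise distinct modulo $2\pi$, and suppose

$$e^{\iota\Omega}\notin\Lambda^3,\qquad e^{2\iota\Omega}\notin\Lambda^2.\tag{19}$$

Under Rule A, the target is enclosed at rate $\sigma_*$ from all initial positions and estimates.

Condition (19) excludes finitely many values of $\Omega$ modulo $2\pi$, and it implies $\sin\Omega\ne0$. For an unknown constant velocity, $\Lambda=\{1\}$ and (19) is exactly $\sin\Omega\ne0$.

*Proof.* 1) *The feedback vanishes on average.* Projection onto a convex set is nonexpansive. By Lemma 2(i), $\Theta_k$ therefore has finite total variation and a limit $\Theta_\infty$. With $\Theta_k=0$ for $k<0$,

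$$\delta_i(k)=(\Theta_{k-D_i}-\Theta_k)\Delta\psi(k)-(\Theta_{k^+}-\Theta_k)\psi(k^+).\tag{20}$$

Since $\Delta\psi$ is bounded and $\psi(k)=O(k)$, we have $\sum_k\|g_i(k)\|/(k+1)<\infty$. Kronecker's lemma gives $\sum_{s<k}\|g_i(s)\|=o(k)$, and Lemma 3 gives $W_1(k)=o(k)$. Together with Theorem 1 and $D_1=0$, this yields

$$\Delta p_1=\Delta r_1^*+\Theta_\infty\Delta\psi+\varepsilon,\qquad\sum_{s<k}\|\varepsilon(s)\|=o(k).\tag{21}$$

2) *An exact orbit is informative.* For $a\in\mathcal F\times\mathcal F$, $c\in\mathcal H$ and $\alpha\in\mathbb R$, define

$$S_\alpha(a,c)(j)=\rho\,a^T(j)\begin{bmatrix}\cos(\alpha+j\Omega)\\ \sin(\alpha+j\Omega)\end{bmatrix}+c(j).$$

With $a$ read as a complex sequence, this equals

$$\tfrac\rho2\,\bar a(j)e^{\iota(\alpha+j\Omega)}+\tfrac\rho2\,a(j)e^{-\iota(\alpha+j\Omega)}+c(j).$$

The three terms are combinations of sequences $j^d\lambda^j$ with $d\le2$. Their bases lie in $e^{\iota\Omega}\Lambda$, $e^{-\iota\Omega}\Lambda$ and $\Lambda^2$, respectively, and these sets are disjoint by (19).

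All the sequences $S_\alpha(a,c)$ satisfy one linear recurrence, of some order $N$. If $S_\alpha(a,c)$ vanishes for $0\le j<N$, it therefore vanishes identically. Linear independence of the sequences $j^d\lambda^j$ then gives $a=0$ and $c=0$.

Let $|\cdot|_N$ be the maximum norm over $0\le j<N$. By compactness, there is $\mu>0$ such that

$$|S_\alpha(a,c)|_N\ge2\mu\big(|a|_N+|c|_N\big)\quad\text{for all }a,c,\alpha.\tag{22}$$

3) *Nearly exact orbits are informative.* Call the window $\{l,\dots,l+N-1\}$, $l\ge1$, *good* if the sum of $\|\varepsilon\|$ over it is at most $\mu$. On a good window, (21) gives

$$p_1(l+j)=r_1^*(l+j)+B_l(j)+\epsilon_j,\qquad\|\epsilon_j\|\le\mu,$$

where $B_l(j)=p_1(l)-r_1^*(l)+\Theta_\infty[\psi(l+j)-\psi(l)]$. The spaces $\mathcal F$ and $\mathcal H$ are shift invariant and contain the constants, so $B_l\in\mathcal F\times\mathcal F$. The speed is bounded, so $|B_l|_N\le Cl$.

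For any $\xi=(\operatorname{vec}\Xi,\eta)$, put

$$a(j)=\Xi\psi(l+j),\qquad c(j)=a^T(j)B_l(j)+\eta^T\chi(l+j).$$

Then $\xi^T\Phi(l+j)=S_\alpha(a,c)(j)+a^T(j)\epsilon_j$, with $\alpha=l\Omega+\phi_1^*$. By (22),

$$\max_{0\le j<N}|\xi^T\Phi(l+j)|\ge\mu\big(|a|_N+|c|_N\big).$$

The shift by $-l$ has norm at most $Cl$ on $\mathcal F$ and at most $Cl^2$ on $\mathcal H$. Hence $\|\Xi\|\le Cl|a|_N$ and $\|\eta\|\le Cl^2(|c|_N+l|a|_N)$. It follows that every good window satisfies

$$\sum_{j=0}^{N-1}\Phi(l+j)\Phi^T(l+j)\succeq C^{-1}l^{-6}I.$$

4) *Rate.* Fix $s\in(0,1)$. For all large $k$, the interval $[sk,k)$ contains a good window. Otherwise, splitting it into disjoint windows would contradict the $o(k)$ bound in (21).

Lemma 2(iii) now gives $\|\hat\Theta_k-\Theta\|\le Ck^6\beta_f^{sk}$. Projection does not increase this error, and $s$ is arbitrary. So $\Theta_k-\Theta=O(\sigma^k)$ for every $\sigma>\beta_f$. The same holds for $m_k(k)-p_0(k)$ and, by (20), for $\delta$. Lemma 4 and Theorem 1 give (4) at rate $\sigma_*$. ∎

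**Theorem 5.** Let Assumptions 1, 3 and 4 hold, let the initial phases be pairwise distinct modulo $2\pi$, and let $\sin\Omega\ne0$. Suppose that no $\lambda_s$ in (3) equals $e^{\iota\Omega}$. Under Rule B, which uses no knowledge of $\ell$, $c_s$ or $\lambda_s$, we have $m_k=p_0$ for all large $k$. The target is enclosed at rate $\sigma_*$ from all initial positions and estimates.

*Proof.* 1) *The model changes finitely often.* The true trajectory is admissible of order $\ell$ and always consistent. So Rule B is well defined, and every $m_k$ has order at most $\ell$. After padding with zero coefficients, each model has the form

$$m(l)=m(0)+\sum_{s=1}^{\ell}c_s'\sum_{j=0}^{l-1}(\lambda_s')^j.$$

It is thus described by a point of $\mathbb R^{2+4\ell}$.

Along the given closed-loop solution, each equation $\|p_1(l)-m(l)\|^2=d_{10}^2(l)$ is polynomial in that point. Let $Z_k$ be the common zero set of the equations with $l\le k$. If the model changes at a step $k\ge1$, then $Z_k\subsetneq Z_{k-1}$. By Hilbert's basis theorem, a descending chain of algebraic sets is eventually constant. This use of the theorem is familiar from polynomial observability [18].

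Hence $m_k=m$ for all large $k$, and $m$ is consistent at every step.

2) *The final model is correct.* Now $\delta(k)=0$ for large $k$. Lemma 4 and Theorem 1 give $p_i-m-r_i^*=O(\sigma^k)$ for every $\sigma>\sigma_*$.

Let $a=m-p_0$, read as a complex sequence. Consistency says that $|p_1-m+a|=|p_1-m|$. Therefore $a$ is bounded, and

$$|a(k)|^2+2\operatorname{Re}\big(a(k)\overline{r_1^*(k)}\big)\to0.\tag{23}$$

Being bounded, $a$ has no term linear in $k$. It is thus a finite sum $\sum_\lambda a_\lambda\lambda^k$ over distinct bases of modulus one. Each base is $1$ or a base of $\Delta m$ or $v_0$, so none equals $e^{\iota\Omega}$.

Take the time average of (23). The cross term averages to zero, and $|a|^2$ averages to $\sum_\lambda|a_\lambda|^2$. Hence $a=0$, that is, $m=p_0$. ∎

## VI. EXAMPLES AND COMPARISON

The examples in this section are analytical. No simulations or experiments are reported.

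### A. Comparison with the Earlier Conditions

Condition (13) of [1] reads $T<g(W^*)/(2\sqrt2\,\bar U_i)$. There, $W^*$ has two columns of the form $\Delta r_{ij}(k)$, and $g(W^*)$ is at most its smallest singular value. At equilibrium $\|\Delta r_{ij}\|\le2\rho T\omega$, so the condition forces $\bar U_i<\rho\omega/\sqrt2$ for every $T$. Since $\|\Delta x_i\|\le T\bar U_i$, reducing an error by $X$ then takes time at least $\sqrt2X/(\rho\omega)$, however fast the vehicles can fly. Theorem 3 allows all the spare speed to be assigned to the feedback.

For a concrete design, take $n=4$, $T=0.125$ and $\omega=\pi/2$ as in [1], with gains $(1,1,0,0)$. Then $\tau n\kappa=1/3$, Assumption 4 holds, and $\sigma_\theta=11/12$.

The three target paths used in [1] are a line, a line plus a sinusoid of frequency $\pi/150$ per step, and a circle of frequency $\pi/90$ per step. Each satisfies (3), and also (19) with $\Omega=\pi/16$. By Theorem 4 or 5, each can be enclosed without measuring its velocity.

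### B. Necessity of the Remaining Conditions

*The gains must be restricted.* Let $n=3$, $(K_1,K_2,K_3)=(0,1,0)$ and $\tau n\kappa<1$. At $\phi=(0,\pi/3,2\pi/3)$, we have $P_2=0$ and $|P_1|=2$. The Hessian form of $V$ there is $|\sum_j\epsilon_jz_j^2|^2$, which is positive definite on $\sum_j\epsilon_j=0$.

By the implicit function theorem, a nearby attracting equilibrium, modulo rotation, persists for all small $K_1>0$ and $K_3<0$. For initial phases in its basin and $\sin\Omega\ne0$, Theorem 3(a) shows that the formation center settles at a distance close to $2\rho/3$ from the target. Thus the sign conditions of [1, Lemma 1] do not give global convergence.

We do not claim that Assumption 4 is the weakest possible. In particular, it does not cover the gains $(1,1,1,-1)$ simulated in [1].

*The reference must provide some excitation.* Under Assumption 2, suppose that some $\xi\ne0$ satisfies $\xi^T\Delta r_i\equiv0$ for every UAV that ranges the target. Start with $x_i(0)=\xi$ for all $i$, with $\tilde p_{i0}(0)=-\xi$ on the target edges, and with exact estimates elsewhere. Then $y$ and all innovations in (11) vanish forever, so the offset $\xi$ is never corrected.

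## VII. CONCLUSION

For a known target velocity, an explicit family of oscillator gains and a nondegenerate orbit frequency, the scheme of [1] encloses the target from all initial positions and estimates exactly when the target is globally reachable and the initial phases are distinct. Two facts drive the proof. Every unevenly spaced equilibrium of the oscillators contains two coincident phases that repel each other. Also, the total feedback is bounded in terms of the initial error and the total variation of the estimation errors, so it cannot cancel the orbit indefinitely. The second fact also gives exact enclosing of a nonresonant quasi-periodic target with one range sensor on the target.

Measurement noise, switching graphs and collision avoidance are not treated. An efficient replacement for Rule B remains open.

## REFERENCES

[1] X. Liu, K. Liu, T. Hu, and Q. Zhang, "Formation control for moving target enclosing via relative localization," arXiv:2307.15510, 2023.

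[2] T.-M. Nguyen, Z. Qiu, T. H. Nguyen, M. Cao, and L. Xie, "Persistently excited adaptive relative localization and time-varying formation of robot swarms," *IEEE Trans. Robot.*, 2020.

[3] X. Liu, D. Zhang, Q. Zhang, and T. Hu, "Formation control for enclosing and tracking via relative localization," arXiv:2410.14407.

[4] X. Liu, L. Li, X. Zhou, T. Hu, and Q. Zhang, "Cooperative circumnavigation for multiple unmanned surface vehicles without external localization," arXiv:2606.04518, 2026.

[5] Y. Wang, Q. Yang, H. Cui, J. Huang, L. Deng, F. Zhang, H. Fang, and J. Chen, "Joint relative localization and formation control for multiagent systems with nonpersistent excitation," 2025.

[6] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements (extended version)," arXiv:0905.4305, 2009.

[7] D. Paley, N. E. Leonard, and R. Sepulchre, "Oscillator models and collective motion: Splay state stabilization of self-propelled particles," *Proc. IEEE Conf. Decision and Control*, 2005.

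[8] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Trans. Autom. Control*, 2007.

[9] A. Mauroy and R. Sepulchre, "Contraction of monotone phase-coupled oscillators," arXiv:1205.3826, 2012.

[10] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, 2011.

[11] B. Jiang, M. Deghat, and B. D. O. Anderson, "Simultaneous velocity and position estimation via distance-only measurements with application to multi-agent system control," *IEEE Trans. Autom. Control*, 2017.

[12] F. Liu, S. Yuan, W. Meng, R. Su, and L. Xie, "Non-cooperative stochastic target encirclement by anti-synchronization control via range-only measurement," *Proc. IEEE ICRA*, 2023; arXiv:2502.05440.

[13] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

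[14] F. J. Dyson, "A Brownian-motion model for the eigenvalues of a random matrix," *J. Math. Phys.*, 1962.

[15] P. Batista, C. Silvestre, and P. Oliveira, "Single range aided navigation and source localization: Observability and filter design," *Syst. Control Lett.*, 2011.

[16] E. M. Gold, "Language identification in the limit," *Information and Control*, 1967.

[17] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[18] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM J. Control Optim.*, 1979.
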